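# Optimal Teaching for Bayesian Knowledge Tracing with Guessing, Slipping and Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the scheduling problem behind Bayesian knowledge tracing, the standard learner model of intelligent tutoring. A learner studies $N$ items with common parameters, each of which is either learned or unlearned. At every trial a teacher presents one item and sees a noisy response. The goal is to have as many items as possible learned after $T$ trials. In 1966 Karush and Dear proved that it is optimal to present the item least likely to be learned, provided that the learner never slips and never forgets. We study this rule without the two assumptions. If items change state only when presented, we prove that it maximizes the number of learned items in the stochastic order, for every horizon and any response noise. If idle items are also forgotten, we prove that it maximizes the expected number at every horizon when there are no slips and the guessing probability is at most $1/2$. Finally, we show that slips and idle forgetting together can make it suboptimal.

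## 1 Introduction

Machine teaching asks how a learner's training sequence should be chosen. In one of its oldest forms, a teacher has $N$ items and $T$ trials. Each item has a hidden state, learned or unlearned, and presenting it both reveals something about that state and may change it. With $Z_T$ the number of learned items after the last trial, the problem is

$$\max_\pi\ \mathbb E_\pi[u(Z_T)],\tag{1}$$

where $u$ is nondecreasing and $\pi$ ranges over all adaptive policies.

Karush and Dear (1966) solved (1) for a learner who may *guess* an unlearned item, but never *slips* on a learned one and never *forgets*. They showed that it is optimal to present an item with the smallest posterior probability of being learned. We call this the *least-mastered-first* (LMF) policy. Later models dropped both assumptions. Bayesian knowledge tracing (BKT) includes slips (Corbett and Anderson, 1995). Its common extensions allow forgetting at each presentation (see Deonovic et al., 2018) or at each intervening trial (Khajah et al., 2016). Planning for richer learner models has relied on one-step lookahead (Atkinson, 1972) and approximate solvers (Rafferty et al., 2016; Whitehill and Movellan, 2018); see Doroudi et al. (2019) for a review. To our knowledge, it has remained open whether the theorem of Karush and Dear survives slipping or forgetting.

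In this paper, we address this question with ideas that Liu, Weber and Zhang (2021), building on Liu and Zhao (2010), used for restless bandits with imperfect observations. They expand the value of one arm up to the first time its belief crosses a threshold, and then use indifference at that threshold. They handle the nonlinear Bayes update through two facts: a conclusive observation resets the belief, and the normalizing constant of any other observation cancels against its probability. In our setting these ideas lead to three results.

1. If idle items keep their states, LMF solves (1) for every $T$ and every nondecreasing $u$. Guesses, slips, forgetting at presentations and response-dependent learning rates are all allowed (Theorem 1).
2. If idle items are forgotten too, LMF maximizes $\mathbb E[Z_T]$ for every $T$, provided there are no slips and the guessing probability is at most $1/2$ (Theorem 2).
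3. The second result is false if slips are allowed (Theorem 3).

Several bandit results are close to ours. Gittins and Jones (1974) introduced the interchange of two runs of plays, under geometric discounting. We need the interchange to be favorable at each fixed horizon. For arms of two fixed types, myopic play is optimal when exactly one arm is good (Feldman, 1962; Rodman, 1978), for two independent arms (Berry and Fristedt, 1985), and for many independent arms under geometric discounting (Banks and Sundaram, 1992). Our method extends the last result to finite horizons, and our induction in Sec. 4 adapts Feldman's recursion. Liu, Weber and Zhang (2021) proved myopic optimality when actions do not affect the hidden states and the error rate satisfies a bound. Teaching does affect the states, and for our idle dynamics their bound would exclude all guessing. For a different, memory-curve model, Hunziker et al. (2019) gave approximation guarantees for greedy teaching.

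Sec. 2 gives the model and proves Theorem 1. Sec. 3 describes the implementation. Sec. 4 treats the forgetting of idle items, and Sec. 5 gives examples and open questions.

## 2 Main Results

Each item is in state $0$ (unlearned) or $1$ (learned). The initial states are independent, with arbitrary known probabilities. A presented item in state $S$ produces a response $o$ from a finite set with probability $p_S(o)$. It then moves from $0$ to $1$ with probability $c_o$, or from $1$ to $0$ with probability $f$. These parameters are common to all items. We assume throughout that

$$c_o+f\le 1\quad\text{for all }o.\tag{2}$$

This says that being learned before a trial is no disadvantage after it, and it holds automatically when $f=0$. Put $\rho=1-f$ and $c=\sum_o p_0(o)c_o$.

Standard BKT has two responses and $c_o=c$. Its guessing probability is $g=p_0(\text{correct})$ and its slipping probability is $s=p_1(\text{error})$.

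The learner is *rested* if idle items keep their states. The learner is *restless* if, at every trial, each idle learned item is also forgotten independently with probability $f$.

### 2.1 Learner Model and Belief Vector

Given the history, the items remain independent. The belief vector $\boldsymbol\omega=(\omega_1,\dots,\omega_N)$ of probabilities of state $1$ is therefore sufficient for optimal control (Smallwood and Sondik, 1973). An item presented at belief $\omega$ gives response $o$ with probability $p_\omega(o)=\omega p_1(o)+(1-\omega)p_0(o)$, and its belief becomes

$$\phi_o(\omega)=\frac{\rho\,\omega p_1(o)+c_o(1-\omega)p_0(o)}{p_\omega(o)}.\tag{3}$$

Responses of probability zero are omitted. By (2), $\phi_o(\omega)\le\rho$, with equality at $\omega=1$. An idle belief stays at $\omega$ for a rested learner and becomes $\rho\omega$ for a restless one.

Let $V_T(\boldsymbol\omega)$ be the value of (1), and let $Q_T^n(\boldsymbol\omega)$ be the best value when item $n$ is presented first. Then $V_T=\max_nQ_T^n$, and $Q_T^n$ is the expectation of $V_{T-1}$ at the next belief vector.

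**Definition 1.** A policy is *LMF* if it always presents an item of smallest belief. Ties may be broken in any way.

**Lemma 1.** *(i) $V_T$ is symmetric and is the maximum of finitely many functions that are affine in each coordinate. (ii) If $h$ is the minimum of finitely many affine functions, then so is $\omega\mapsto\sum_op_\omega(o)h(\phi_o(\omega))$.*

*Proof.* There are finitely many deterministic decision trees of depth $T$, and the value of each is linear in the initial joint distribution. Symmetry holds because the parameters are common. For (ii), the denominator in (3) cancels, so $p_\omega(o)h(\phi_o(\omega))$ is a minimum of affine functions. Finite sums preserve this property. ∎

For the rest of this section the learner is rested.

### 2.2 Item Decoupling by First Crossing Times

Fix a level $\ell\in[0,1]$ and present a single item repeatedly, starting from belief $\omega$. Let $S_k$ and $\omega^{(k)}$ be its state and belief after $k$ presentations. Define the *first crossing time*

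$$\tau=\min\{k\ge1:\ \omega^{(k)}\ge\ell\},$$

which may be infinite. We call the first $\tau$ presentations a *run*. Put

$$a_k(\omega)=\Pr(\tau>k),\qquad r_k(\omega)=\Pr(\tau>k,\ S_k=0),$$

and, with sums taken over $i,j\ge0$,

$$F_t(\omega)=\sum_{i+j=t}\big[r_i(\ell)\,a_j(\omega)-a_i(\ell)\,r_j(\omega)\big].\tag{4}$$

Exchanging $i$ and $j$ gives $F_t(\ell)=0$. This is the indifference at the threshold, and it holds separately for each $t$.

**Lemma 2.** *$F_t(\omega)\ge0$ for all $t\ge0$ and $\omega\in[\ell,1]$.*

*Proof.* We may assume $\ell<1$.

Suppose first that $\ell>\rho$. Then $\tau=\infty$, so $a_k\equiv1$ and $r_{k+1}=f+(1-c-f)r_k$. Hence

$$F_t(\omega)=(\omega-\ell)\sum_{k=0}^t(1-c-f)^k\ge0.$$

Now suppose that $\ell\le\rho$. We have $a_0=1$ and $r_0(\omega)=1-\omega$. For $j\ge1$, conditioning on the first response gives

$$a_j(\omega)=\mathbb E\big[\mathbf 1\{\omega^{(1)}<\ell\}\,a_{j-1}(\omega^{(1)})\big],$$

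and the same identity holds for $r_j$. With $F_{-1}=0$, it follows that

$$F_t(\omega)=r_t(\ell)-a_t(\ell)(1-\omega)+\mathbb E\big[\mathbf 1\{\omega^{(1)}<\ell\}\,F_{t-1}(\omega^{(1)})\big].\tag{5}$$

We show by induction that $F_t$ is a minimum of finitely many affine functions, is nonpositive on $[0,\ell]$, and is nonnegative on $[\ell,1]$. This is true of $F_{-1}$.

If it is true of $F_{t-1}$, the last term of (5) equals $\mathbb E[\min\{0,F_{t-1}(\omega^{(1)})\}]$. By Lemma 1(ii), $F_t$ is a minimum of affine functions and hence concave. From $\omega=1$ the next belief is $\rho\ge\ell$, so

$$F_t(1)=r_t(\ell)\ge0=F_t(\ell).$$

Concavity now gives $F_t\ge0$ on $[\ell,1]$. For $\omega<\ell$, write $\ell=\alpha\omega+(1-\alpha)$ with $\alpha\in(0,1)$. Then $0\ge\alpha F_t(\omega)+(1-\alpha)F_t(1)$, so $F_t(\omega)\le0$. ∎

### 2.3 Interchange of Runs and Optimality

Take $\ell=\omega_1$. Let $\pi_{12}$ make a run of item 1, then a run of item 2, and then follow LMF with ties broken by index. Let $\pi_{21}$ make the two runs in the opposite order and continue in the same way. Both policies stop after $T$ trials, even in the middle of a run.

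Let $R$ be the number of items other than 1 and 2 that are initially learned. Put $h(k)=\mathbb E[u(k+R)]$ and

$$\theta=c\,[h(2)-h(1)]+f\,[h(1)-h(0)]\ge0.$$

**Lemma 3.** $\ \mathbb E_{\pi_{12}}[u(Z_T)]-\mathbb E_{\pi_{21}}[u(Z_T)]=\theta\,F_{T-1}(\omega_2)$.

*Proof.* Generate the states and responses of each item in advance, indexed by its own number of presentations. These sequences are independent across items, and we use them for both policies. Let $S_i,\tau$ belong to item 1 and $S'_j,\tau'$ to item 2. Put $Y(i,j)=u(S_i+S'_j+R)$.

If $\tau+\tau'\le T$, the two policies reach the same position after $\tau+\tau'$ trials and agree from then on. Otherwise each ends with presentation counts $(i,j)$ such that $i+j=T$, $0\le i\le\tau$ and $0\le j\le\tau'$. The policy $\pi_{12}$ ends at the largest such $i$, and $\pi_{21}$ at the smallest. In both cases the difference of the payoffs is

$$\sum_{i+j=T-1}\mathbf 1\{\tau>i,\ \tau'>j\}\,\big[Y(i+1,j)-Y(i,j+1)\big].\tag{6}$$

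The sum is empty in the first case and telescopes in the second.

Condition on the states and responses of the two items through $i$ and $j$ presentations, respectively. This determines the indicator. The conditional mean of the bracket is $0$ if $S_i=S'_j$. It is $\theta$ if $(S_i,S'_j)=(0,1)$ and $-\theta$ if $(S_i,S'_j)=(1,0)$. By independence, the term $(i,j)$ has mean

$$\theta\Big[r_i(\ell)\big(a_j(\omega_2)-r_j(\omega_2)\big)-\big(a_i(\ell)-r_i(\ell)\big)r_j(\omega_2)\Big].$$

Summing and comparing with (4) proves the lemma. ∎

**Theorem 1.** *For a rested learner, every LMF policy solves (1) for all $N$, $T$, initial beliefs and nondecreasing $u$. In particular, it maximizes $\Pr(Z_T\ge k)$ for all $k$ and $T$ simultaneously.*

*Proof.* We use induction on $T$, the case $T=0$ being trivial. Let item 1 have the smallest belief $\ell$, and let item 2 be any other item. It suffices to prove $Q_T^1\ge Q_T^2$.

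After its first trial, $\pi_{21}$ is an LMF policy. Indeed, it keeps item 2 only while that item's belief is below $\ell$. When this run ends, item 1 has a smallest belief, and it too is kept only while its belief is below $\ell$. By the induction hypothesis, $\pi_{21}$ therefore has value $Q_T^2$.

The policy $\pi_{12}$ starts with item 1, so its value is at most $Q_T^1$. Lemmas 2 and 3 give

$$Q_T^1-Q_T^2\ge\theta F_{T-1}(\omega_2)\ge0.\qquad∎$$

**Corollary 1.** *Let the learner be rested. (i) Suppose that on a final test the items are answered independently given their states, with common success probabilities that are no smaller in state 1 than in state 0. Then LMF maximizes the probability of reaching any pass mark. (ii) If $f=0$, then for each $k$ LMF stochastically minimizes the time until $k$ items are learned.*

*Proof.* The conditional probability of passing is a nondecreasing function of $Z_T$. If $f=0$, the time in (ii) is at most $T$ exactly when $Z_T\ge k$. ∎

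**Corollary 2.** *Suppose that $N$ bandit arms independently have one of two given finitely supported reward distributions, with arbitrary prior probabilities. Then playing an arm of highest posterior mean is Bayes-optimal for every finite horizon.*

*Proof.* Set $c_o=f=0$ and let state $0$ be the better type. The aim is then to maximize the expected number of plays of arms in state $0$. Equation (6) holds with $Y(i,j)=i\mathbf 1\{S_0=0\}+j\mathbf 1\{S'_0=0\}$, which gives Lemma 3 with $\theta=1$. The induction in Theorem 1 is unchanged. ∎

## 3 The Least-Mastered-First Policy

LMF needs neither $T$ nor $u$ as input. Let $\mu=1$ for a rested learner and $\mu=\rho>0$ for a restless one. The belief of an item at trial $t$, divided by $\mu^{t-1}$, is constant while the item is idle. Each trial therefore takes $O(\log N)$ arithmetic operations and comparisons.

**Algorithm 1: LMF Policy**

**Input:** initial beliefs $\omega_1,\dots,\omega_N$ and the parameters in (3).

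1. Put the items in a heap with keys $\kappa_n=\omega_n$.
2. For $t=1,2,\dots$:
   - present an item $n$ of smallest key and observe the response $o$;
   - replace its key by $\mu^{-t}\phi_o(\mu^{t-1}\kappa_n)$.

## 4 Optimality for Restless Learners

For a restless learner, exchanging two presentations changes how long each item has had to decay, so the coupling in Lemma 3 fails. We show that without slips this change has a favorable sign.

Consider standard BKT with $s=0$ and $u(k)=k$. The case $f=1$ is trivial, so assume $\rho>0$. Put

$$\gamma=1-g,\qquad \lambda=c/\rho\in[0,1],\qquad \Lambda(x)=\lambda+(1-\lambda)x.$$

An error now proves that the item is unlearned. The posterior from belief $x$, before the state changes, is the random variable

$$\mathcal Bx=\begin{cases}0&\text{with probability }\gamma(1-x),\\[2pt] \dfrac{x}{x+g(1-x)}&\text{otherwise.}\end{cases}$$

Write $\mathcal Kx=\Lambda(\mathcal Bx)$. A presented belief moves to $\rho\mathcal Kx$ and an idle one to $\rho x$. Both $\mathcal Bx$ and $\mathcal Kx$ are stochastically nondecreasing in $x$. Updates of different items are independent.

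A function $U(a,b)$ is *submodular* if $U(a',b)-U(a,b)$ is nonincreasing in $b$ whenever $a'>a$. It is *bi-affine* if it is affine in each argument.

**Lemma 4.** *Let $g\le1/2$. Let $U$ on $[0,1]^2$ be symmetric, submodular, and the maximum of finitely many bi-affine functions. Fix $x\in[0,1)$ and put*

$$C(y)=\mathbb E\big[U(\rho\mathcal Kx,\ \mathcal K(\rho y))-U(\mathcal K(\rho x),\ \rho\mathcal Ky)\big].$$

*Then $C(y)/(1-y)$ is nondecreasing on $[x,1)$.*

*Proof.* Since $C$ is continuous in $(x,y)$, we may assume $x>0$. Note that $U$ is convex in each argument.

*Step 1: removing the learning step.* We have $\rho\Lambda(a)=\Lambda(\rho a)-\delta$ with $\delta=f\lambda$. Put $X_y=\Lambda(\rho\mathcal By)$ and $X'_y=\mathcal K(\rho y)$, and define

$$C_0(y)=\mathbb E\big[U(X_x,X'_y)-U(X'_x,X_y)\big].$$

Then

$$C(y)-C_0(y)=\mathbb E\big[U(X_x-\delta,X'_y)-U(X_x,X'_y)\big]+\mathbb E\big[U(X'_x,X_y)-U(X'_x,X_y-\delta)\big].$$

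The variables $X_y$ and $X'_y$ are stochastically nondecreasing in $y$. So the first term is nondecreasing by submodularity, and the second by convexity. By symmetry, $C(x)=C_0(x)=0$. Thus $C-C_0$ is nonnegative and nondecreasing on $[x,1)$, and it suffices to treat $C_0$.

*Step 2: cancelling the normalizing constants.* The function $\tilde U(a,b)=U(\Lambda(a),\Lambda(b))-U(\lambda,\lambda)$ has the same three properties as $U$, and $\tilde U(0,0)=0$. For nonnegative weights $v=(v_0,v_1)$ and $w=(w_0,w_1)$ on the two states, with $|v|=v_0+v_1$, define

$$H(v,w)=|v||w|\,\tilde U\Big(\frac{v_1}{|v|},\frac{w_1}{|w|}\Big)=\max_\alpha\sum_{i,j\in\{0,1\}}\alpha_{ij}v_iw_j .$$

The maximum is over a finite set, and every $\alpha_{00}\le\tilde U(0,0)=0$. Put $k(w)=H((1,0),w)$.

Let $\xi=x/(1-x)$ and $\eta=y/(1-y)$, and start from the weights $(1,\eta)$.

- Observing and then forgetting gives $\gamma(1,0)$ after an error, and $e(\eta)=(g+f\eta,\ \rho\eta)$ after a correct response.
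- Forgetting and then observing gives $\gamma(1+f\eta)(1,0)$ after an error, and $l(\eta)=(g+gf\eta,\ \rho\eta)$ after a correct response.

The terms with two errors vanish because $\tilde U(0,0)=0$. Hence

$$\frac{C_0(y)}{(1-x)(1-y)}=\gamma\,\Phi(\eta)+\Psi(\eta),$$

where

$$\Phi(\eta)=k(l(\eta))-(1+f\xi)\,k(e(\eta))+(1+f\eta)\,k(e(\xi))-k(l(\xi)),$$

$$\Psi(\eta)=H(e(\xi),l(\eta))-H(l(\xi),e(\eta)).$$

We show that both functions are nondecreasing for $\eta\ge\xi$.

*Step 3: one error.* The function $\tilde U(0,\cdot)$ is convex and piecewise linear, and it vanishes at $0$. So $k(w)$ is a multiple of $w_1$ plus a nonnegative combination of functions $(w_1-\kappa w_0)^+$ with $\kappa>0$. The term $w_1$ contributes zero to $\Phi$.

For $k(w)=(w_1-\kappa w_0)^+$, put $B=\rho-\kappa f$. Then

$$k(e(\eta))=(B\eta-\kappa g)^+,\qquad k(l(\eta))=\big((B+\kappa\gamma f)\eta-\kappa g\big)^+ .$$

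Both are nondecreasing in $\eta\ge0$. On the interval where $k(e(\eta))=0$, every term of $\Phi$ is therefore nondecreasing. Where $k(e(\eta))>0$, we also have $k(l(\eta))>0$, and

$$\Phi'(\eta)=B+\kappa\gamma f-(1+f\xi)B+f(B\xi-\kappa g)^+\ \ge\ \kappa f(\gamma-g)\ \ge\ 0 .$$

This is the only use of $g\le1/2$.

*Step 4: no errors.* Put $J(a,b)=H((a,1),(b,1))$ for $a,b\ge0$. This function is symmetric and convex in each argument. We claim that it is submodular.

Fix $b$, and let $D(a)$ be the right derivative of $J(a,\cdot)$ at $b$. The maximizing pieces and their derivatives are determined by comparing finitely many affine functions of $a$. So, outside finitely many points, $D$ is locally affine with slope $\alpha_{00}\le0$.

It remains to check the jumps of $D$. The function

$$\frac{J(a,b)}{(1+a)(1+b)}=\tilde U\Big(\frac1{1+a},\frac1{1+b}\Big)$$

is submodular. Its right derivative in $b$, which equals

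$$\frac{1}{(1+a)(1+b)}\Big[D(a)-\frac{J(a,b)}{1+b}\Big],$$

is thus nonincreasing in $a$. Since $J$ is continuous, $D$ can only jump downward. Hence $D$ is nonincreasing, and integrating in $b$ proves the claim.

Let $z(\eta)=g(f+1/\eta)/\rho$ and $d=\gamma f/\rho$. Then $l(\eta)=\rho\eta\,(z(\eta),1)$ and $e(\eta)=\rho\eta\,(z(\eta)+d,1)$. With $a=z(\xi)$ and $b=z(\eta)$,

$$\Psi(\eta)=\rho^2\xi\eta\,\Big\{\big[J(a+d,b)-J(a,b)\big]-\big[J(a,b+d)-J(a,b)\big]\Big\}.$$

The expression in braces is nonincreasing in $b$, by submodularity and convexity. It vanishes at $b=a$ by symmetry. Since $z$ is nonincreasing, the expression is nonnegative and nondecreasing in $\eta\ge\xi$. The same is then true of $\Psi$. ∎

**Theorem 2.** *Consider a restless BKT learner with $s=0$, $g\le1/2$ and $c+f\le1$. Every LMF policy maximizes $\mathbb E[Z_T]$ for all $N$, $T$ and initial beliefs.*

*Proof.* Assume $N\ge2$, and let $G_t^n=V_t-Q_t^n\ge0$. We prove three properties together by induction on $t\ge1$.

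(A) $G_t^n(\boldsymbol\omega)=0$ whenever $\omega_n$ is a smallest coordinate.

(B) $G_t^n(\boldsymbol\omega)/(1-\omega_n)$ is nondecreasing in $\omega_n\in[0,1)$ when the other coordinates are fixed.

(C) $V_t$ is submodular in every pair of coordinates.

The function $V_0=\sum_n\omega_n$ satisfies (C). Also $G_1^n=c(\omega_n-\min_m\omega_m)$, which gives (A) and (B) for $t=1$.

*Properties (A) and (B) for $t\ge2$.* Let item 2 have belief $y$. Let item 1 have the smallest belief $x$ among the other items, and let $\mathbf r$ list the remaining beliefs. If $x=1$, there is nothing to compare, so assume $x<1$. For $y\ge x$ put $\Delta(y)=Q_t^1-Q_t^2$.

The function $U(a,b)=V_{t-2}(\rho a,\rho b,\rho^2\mathbf r)$ satisfies the conditions of Lemma 4. Substitute $V_{t-1}=G_{t-1}^2+Q_{t-1}^2$ in $Q_t^1$, and $V_{t-1}=G_{t-1}^1+Q_{t-1}^1$ in $Q_t^2$. This gives

$$\Delta(y)=\mathbb E\,G_{t-1}^2(\rho\mathcal Kx,\rho y,\rho\mathbf r)-\mathbb E\,G_{t-1}^1(\rho x,\rho\mathcal Ky,\rho\mathbf r)+C(y).$$

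After a correct response, $\mathcal Ky\ge y\ge x$, so $G_{t-1}^1=0$ by (A). After an error, which has probability $\gamma(1-y)$, the belief of item 2 resets to $c$. Therefore

$$\frac{\Delta(y)}{1-y}=\frac{1-\rho y}{1-y}\cdot\frac{\mathbb E\,G_{t-1}^2(\rho\mathcal Kx,\rho y,\rho\mathbf r)}{1-\rho y}-\gamma\,G_{t-1}^1(\rho x,c,\rho\mathbf r)+\frac{C(y)}{1-y}.$$

By (B), the first term is a product of nonnegative nondecreasing functions of $y$. The second term is constant, and the third is nondecreasing by Lemma 4. Since $\Delta(x)=0$ by symmetry, $\Delta\ge0$ on $[x,1)$, and also at $y=1$ by continuity. This proves (A). Consequently $G_t^2=0$ for $y\le x$ and $G_t^2=\Delta(y)$ for $y\ge x$, which proves (B).

*Property (C) for $t\ge1$.* Consider coordinates 1 and 2. Every $Q_t^n$ is submodular in them, because $V_{t-1}$ is submodular and $\mathcal K$ is stochastically monotone. Let $m$ be the smallest remaining belief, with $m=1$ if $N=2$.

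The submodular inequality for a rectangle is additive under subdivision. Cut a given rectangle in both directions at $m$ and at each of its four endpoint values. On every resulting cell, except a diagonal square $[a,b]^2$ with $b\le m$, some item $n$ has the smallest belief throughout. There $V_t=Q_t^n$ by (A). On such a square, (A) gives

$$V_t(a,a)+V_t(b,b)=Q_t^1(a,a)+Q_t^1(b,b)\le Q_t^1(a,b)+Q_t^1(b,a)\le V_t(a,b)+V_t(b,a).$$

This proves (C) and completes the induction. Property (A) is the theorem. ∎

Since the same policy is optimal for every $T$, it also maximizes the area under the expected learning curve, with or without discounting. We next show that the assumption $s=0$ cannot simply be removed.

**Theorem 3.** *There is a restless BKT learner with $N=2$, $g=1/3$, $g+s<1$ and $c+f<1$ for which LMF fails to maximize $\mathbb E[Z_T]$ for some $T$.*

*Proof.* We first study a walk $d_k$ on $\mathbb Z+\frac12$. From $d>0$ it moves by $+1$ with probability $2/3$ and by $-2$ with probability $1/3$. From $d<0$ it makes the opposite moves. Put

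$$\Gamma_n(d)=\mathbb E_d\sum_{k=0}^{n-1}\operatorname{sign}(d_k),\qquad E_{n+1}=1-\tfrac13\Gamma_n(\tfrac32)-\tfrac23\Gamma_n(-\tfrac12).$$

The function $\Gamma_n$ is odd, so $\Gamma_{n+1}(\frac12)=1+\frac13\Gamma_n(\frac32)$. Hence

$$E_{n+1}=2+\tfrac23\Gamma_n(\tfrac12)-\Gamma_{n+1}(\tfrac12).$$

Suppose that $E_n\ge0$ for all $n\ge1$. Then $\Gamma_n(\frac12)\le6$ by induction, and so $\Gamma_n(\frac32)\le15$. Let $\sigma$ be the first time the walk from $\frac12$ is negative. It lands at $-\frac12$ or $-\frac32$, so

$$\Gamma_n(\tfrac12)\ge\mathbb E[\min\{\sigma,n\}]-15.$$

The increments have mean zero, so Wald's identity forces $\mathbb E\sigma=\infty$. The right side is then unbounded, a contradiction. Fix $T$ with $E_T<0$.

Now take

$$s=\tfrac23(1-\epsilon),\qquad \rho=\epsilon,\qquad \boldsymbol\omega=(\tfrac14,\ \tfrac14+\epsilon^2).$$

The likelihood ratio $p_1(o)/p_0(o)$ is $1+\zeta\epsilon$, where $\zeta=2$ for a correct response and $\zeta=-1$ for an error.

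First let $c=0$. Presenting an item at belief $\omega$ adds $(1-\omega)\zeta\epsilon+O(\epsilon^2)$ to its log belief, apart from the term $\log\rho$ common to both items. LMF presents item 1 first, after which $\epsilon^{-1}\log(\omega_1/\omega_2)$ is $\frac32$ or $-\frac34$, up to $O(\epsilon)$. All later beliefs are at most $\epsilon$, so later increments of this quantity are $\pm\zeta+O(\epsilon)$.

For integer $k$, the numbers $k-\frac34$ and $k-\frac12$ have the same sign. For small $\epsilon$, LMF is therefore the following decision tree $\pi$. It presents item 1 and sets $d=\frac32$ after a correct response or $d=-\frac12$ after an error. Thereafter it presents item 1 and adds $\zeta$ to $d$ if $d<0$, and presents item 2 and subtracts $\zeta$ if $d>0$. All comparisons are strict, so $\pi$ remains the unique LMF tree when $\epsilon$ is fixed and $c>0$ is small enough.

Let $W(\omega_1,\omega_2)$ be the value of the fixed tree $\pi$, and let $A_t$ be the item it presents at trial $t$. Then

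$$W(\omega_1,\omega_2)=\rho^T(\omega_1+\omega_2)+c\sum_{t=1}^T\rho^{T-t}\big[1-\Pr(A_t\text{ is learned when presented})\big].$$

Suppose that only item $n$ is initially learned. As $c\to0$, the probability in this sum tends to $\rho^{t-1}\Pr(A_t=n\mid n\text{ is not yet forgotten})$. As $\epsilon\to0$, the conditional probability tends to $\Pr_0(A_t=n)$, where under $\Pr_0$ all responses are independently correct with probability $1/3$. Under $\Pr_0$ the variable $d$ follows the walk above. Thus

$$\lim_{\epsilon\to0}\lim_{c\to0}\frac{W(0,1)-W(1,0)}{c\rho^{T-1}}=\sum_{t=1}^T\big[{\Pr}_0(A_t=1)-{\Pr}_0(A_t=2)\big]=E_T<0.$$

Choose $\epsilon$ and then $c<\epsilon$ so that $W(0,1)<W(1,0)$. Exchanging the names of the items in $\pi$ gives a policy of value $W(\omega_2,\omega_1)$. Since $W$ is bi-affine,

$$W(\omega_2,\omega_1)-W(\omega_1,\omega_2)=(\omega_2-\omega_1)\big[W(1,0)-W(0,1)\big]>0.\qquad∎$$

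## 5 Numerical Analysis and Conclusion

### 5.1 Numerical Examples

All three examples have $N=T=2$ and are computed exactly.

*Example 1.* Take a rested learner with $g=s=1/5$, $c=1/4$, $f=0$ and $\boldsymbol\omega=(1/2,3/5)$.

| Policy | $\Pr(Z_2\ge1)$ | $\Pr(Z_2=2)$ | $\mathbb E[Z_2]$ |
|---|---|---|---|
| LMF | 355/400 | 185/400 | 1.350 |
| Item 2, then LMF | 355/400 | 177/400 | 1.330 |
| Each item once | 355/400 | 175/400 | 1.325 |

The first two rows are $\pi_{12}$ and $\pi_{21}$. Here $F_1(3/5)=2/25$, and the gap $cF_1(3/5)=1/50$ in the last two columns agrees with Lemma 3.

*Example 2.* Theorem 2 does not extend to the stochastic order. Take a restless learner with $g=s=0$, $c=1/4$, $f=1/2$ and $\boldsymbol\omega=(0,1/4)$. LMF presents item 1 and then item 2, leaving them learned with probabilities $1/8$ and $9/32$. The reverse order gives $1/4$ and $5/32$. The means agree, but $\Pr(Z_2=2)$ is $9/256$ under LMF and $10/256$ under the reverse order.

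*Example 3.* A common response law is needed in Theorem 1. Let $c=1/4$, $f=0$ and $\boldsymbol\omega=(1/2,11/20)$. Suppose that responses to item 1 are uninformative, while responses to item 2 reveal its state. LMF gains $19/80$ items in expectation. Starting with item 2 and then following LMF gains $17/64$, which is larger.

### 5.2 Conclusion and Future Work

We have shown that the rule of Karush and Dear is exactly optimal for rested BKT with common parameters, at every horizon and in the stochastic order. It remains optimal in expectation when idle items are forgotten, if there are no slips and $g\le1/2$. With both slips and idle forgetting it can fail.

The restless case is not completely classified. We do not know whether Theorem 2 holds for $g>1/2$. The counterexample in Theorem 3 uses frequent slips and rapid forgetting, so it leaves open the case of small positive slipping probabilities. Other directions include item-dependent parameters and learners with more than two states per item.
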